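# Limits to a simultaneous delimitation of the supports of $\phi_p$-optimal designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pronzato [Stat. & Prob. Lett., 83:2721–2728, 2013] gave a test that discards points which cannot support a $\phi_p$-optimal design, for one value of $p$ at a time. We determine how far such a test can be made valid for several values of $p$. For $p,q\ge0$, a point that misses equality in the Equivalence Theorem by a relative margin $\eta$ at $p$ can be discarded at $q$ whenever $|q-p|\le\eta e^{-2\eta}/V_p$, where $V_p$ is an explicit function of the optimal information matrix. Examples with three parameters, in any interval of positive $p$, show that this window is best possible as $\eta\to0$, constant included. For any nondegenerate compact interval in $(-1,\infty)$, we then construct well-conditioned problems with $m$ parameters and $O(m)$ candidates in which one point enters and leaves the support exponentially many times. Deciding whether a point ever enters the support is NP-hard. If the interval excludes $0$ and ill-conditioning is allowed, these last two results hold with any fixed margin $\eta<1$.

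**Keywords:** approximate design; Kiefer's criteria; support points; safe screening; NP-hardness

## 1. Introduction and motivation

Let $\mathscr X$ be a compact set spanning $\mathbb R^m$. A design $\xi$ is a probability measure on $\mathscr X$, with information matrix $M(\xi)=\int xx^\top\xi(dx)$. For $p\in(-1,\infty)$, it is $\phi_p$-optimal (Kiefer, 1974) if it maximizes
$$\phi_p(\xi)=\Big[\frac1m\operatorname{tr}M^{-p}(\xi)\Big]^{-1/p},$$
where $\phi_0(\xi)=\det^{1/m}M(\xi)$. The values $p=0$ and $p=1$ give $D$- and $A$-optimality.

Extending the work of Harman and Pronzato (2007) on $p=0$, Pronzato (2013) showed that any nonsingular design yields an inequality satisfied by all support points of $\phi_p$-optimal designs. Points that violate it can be removed from $\mathscr X$. Later tests cover $E$-optimality (Harman and Rosa, 2019) and $c$-, $A$- and $L$-optimality (Pronzato and Sagnol, 2021; Sagnol and Pronzato, 2023). Each application of these tests concerns a single criterion.

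One purpose of the $\phi_p$-class, however, is to study how the optimal design changes with the criterion (Kiefer, 1975). In practice this is done on a grid of values of $p$; see, e.g., Somogyi et al. (2024). One would therefore like to prune $\mathscr X$ once for a whole range of $p$. The examples in Pronzato (2013) are encouraging, since their supports are the same for all the criteria considered there.

The aim of this paper is to find the limits of such a simultaneous delimitation. We give a test valid on a window of nonnegative values of $p$ (Theorem 1). We show that, for small margins, no test can guarantee an asymptotically longer window (Theorem 2). Finally, we show that a complete delimitation over a fixed interval is NP-hard (Theorem 3). We know of no earlier bounds of these kinds. Existing NP-hardness results for optimal design, such as that of Černý and Hladík (2012), concern exact designs, whereas here the problem is convex for each $p$.

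Several ideas are borrowed.

- Comparing two designs through a pair of trace inequalities, and building examples from sign-symmetric sets, both come from Harman and Pronzato (2007).
- Carrying a test from one parameter value to the next is the principle of sequential screening for the Lasso (Wang et al., 2015).
- Exponentially long solution paths are known for parametric linear programs (Murty, 1980) and for the Lasso (Mairal and Yu, 2012). Disser and Skutella (2018) turned such paths into NP-hardness proofs. In those works the path is piecewise linear, whereas here the parameter is the exponent of the criterion.

Section 2 fixes the notation. The test is derived in Sect. 3, and the examples that limit it are in Sect. 4. Section 5 lists open questions. The longer proofs are in the appendix.

## 2. Some basic properties of the family of $\phi_p$-optimal designs

For a design $\xi$ with nonsingular $M=M(\xi)$, write
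$$d_p(\xi,x)=\frac{x^\top M^{-(p+1)}x}{\operatorname{tr}M^{-p}},\qquad \beta=\max_{x\in\mathscr X}d_p(\xi,x)-1\ \ge 0 .$$
We use the following classical facts, valid for all $p>-1$ (Pukelsheim, 1993, Chaps. 6–7).

- All $\phi_p$-optimal designs have the same information matrix $M_p$, which is nonsingular.
- (Equivalence Theorem.) A nonsingular design is $\phi_p$-optimal if and only if $\beta=0$. In that case $d_p(\xi,x)=1$ on its support.

The criterion is jointly continuous in $p$ and $M$. By compactness and uniqueness, $M_p$ is therefore continuous in $p$, and jointly continuous in $p$ and the position of a point added to $\mathscr X$.

Put
$$B_p=\frac{M_p^{-(p+1)}}{\operatorname{tr}M_p^{-p}},\qquad D_p(x)=x^\top B_p\,x .$$
Then $D_p\le1$ on $\mathscr X$, and a point with $D_p(x)<1$ supports no $\phi_p$-optimal design. We call $x$ *essential at $p$* if every $\phi_p$-optimal design gives it positive mass.

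Given an interval $J$ and $\eta\in(0,1)$, let $N_\eta(x,J)$ be the largest $N$ for which there are $q_0<\dots<q_N$ in $J$ at which $x$ alternately is essential and satisfies $D_{q_i}(x)\le1-\eta$.

Let $\mu_1,\dots,\mu_m$ be the eigenvalues of $M$, and let $\pi_i=\mu_i^{-p}/\operatorname{tr}M^{-p}$. We need three spectral quantities:
$$\alpha=\min_i\pi_i,\qquad \ell=\log\frac{\max_i\mu_i}{\min_i\mu_i},\qquad \sigma^2=\sum_{i<j}\pi_i\pi_j\log^2\frac{\mu_i}{\mu_j}.$$
The first is the quantity $\alpha$ of Pronzato (2013). The last is the variance of $\log\mu_i$ under $\pi$. We add a subscript $p$ when $M=M_p$, and define
$$V_p=\frac12\Big(\ell_p+\frac{\sigma_p}{\sqrt{\alpha_p}}\Big).\tag{1}$$

For sign-symmetric design spaces, the Equivalence Theorem takes a simple form.

**Lemma 1.** *Let $\mathscr A$ be a finite set of nonnegative vectors in $\mathbb R^m$ whose sum has positive coordinates. Let $\mathscr X$ consist of the points $(\pm\sqrt{a_1},\dots,\pm\sqrt{a_m})$, $a\in\mathscr A$, keeping one point from each pair $\pm x$. Put $s=1/(p+1)$. Then $B_p=\operatorname{diag}(b)$ for some positive vector $b$, and $a^\top b\le1$ for all $a\in\mathscr A$.*

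*Let $T=\sum_jb_j^{1-s}$, and let $\lambda_a/T$ be the total mass that some $\phi_p$-optimal design gives to the points coming from $a$. Then*
$$b_j^{-s}=\sum_{a\in\mathscr A}\lambda_a a_j\quad(j=1,\dots,m),\qquad \lambda_a>0\ \Rightarrow\ a^\top b=1.\tag{2}$$

*Proof.* Changing the sign of a coordinate preserves both the criterion and the set of information matrices. Since $M_p$ is unique, it is diagonal. From $\operatorname{tr}(M_pB_p)=1$ we get $M_p=B_p^{-s}/T$, which gives the equations in (2). The rest is the Equivalence Theorem. ∎

We refer to $a^\top b\le 1$ as a *constraint* and to $\lambda_a$ as its *multiplier*.

## 3. A necessary condition valid for a range of criteria

### 3.1. Two inequalities

Fix $p>-1$, $q\ge0$ and a nonsingular design $\xi$, and work in an eigenbasis of $M=M(\xi)$. Put $s=1/(q+1)$ and
$$A=\frac{M^{-(p+1)}}{(1+\beta)\operatorname{tr}M^{-p}},\qquad \Delta=B_q-A,\qquad K=A^{-1/2}\Delta A^{-1/2}.$$
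Since $x^\top Ax\le1$ on $\mathscr X$, we have $\operatorname{tr}(M_qA)\le1=\operatorname{tr}(M_qB_q)$. Since $D_q\le1$ on $\mathscr X$, we have $\operatorname{tr}(MB_q)\le1$. As $M_q$ is proportional to $B_q^{-s}$, these two inequalities read
$$\operatorname{tr}(B_q^{-s}\Delta)\ge0,\qquad \sum_i\pi_iK_{ii}\le\beta.\tag{3}$$

Let $\kappa=\lambda_{\max}(K)$. Then $B_q\preceq(1+\kappa)A$, so
$$d_p(\xi,x)\ \ge\ (1+\beta)\Big(1-\frac{\kappa}{1+\kappa}\Big)D_q(x).\tag{4}$$
Only the gap $\beta$ at $p$ appears in (3). We never use the gap of $\xi$ at $q$, which can be much larger.

### 3.2. The resulting window

An upper bound on $\kappa/(1+\kappa)$ is derived from (3) in the appendix. It gives the following test.

**Theorem 1.** *Let $p>-1$, $q\ge0$ and $h=|q-p|$. Let $\xi$ be a nonsingular design, with $\alpha,\beta,\sigma,\ell$ computed at $p$, and put*
$$\theta=\frac{h\ell}{2}+e^{h\ell}\sqrt{\frac{(q+1)\beta+\sigma^2h^2/4}{\alpha}}\,.$$
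*Then $d_p(\xi,x)\ge(1+\beta)(1-\theta)D_q(x)$ for all $x$. In particular, a point with $d_p(\xi,x)<(1+\beta)(1-\theta)$ supports no $\phi_q$-optimal design.*

**Corollary 1.** *Let $\eta\in(0,1)$, and let $x\ne0$ be a point of $\mathscr X$.*

*(i) If $p\ge0$ and $D_p(x)\le1-\eta$, then $x$ supports no $\phi_q$-optimal design for any $q\ge0$ with*
$$|q-p|\le\frac{\eta\,e^{-2\eta}}{V_p}.$$

*(ii) For every compact interval $J\subset[0,\infty)$,*
$$N_\eta(x,J)\,\log\frac1{1-\eta}\ \le\ \int_JV_p\,dp .$$

*Proof.* Take $\xi$ to be $\phi_p$-optimal, so that $\beta=0$. Since $\ell_p\le2V_p$, we have $\theta\le hV_pe^{2hV_p}$. This is less than $\eta$ in the stated window, which proves (i).

For small $h$, Theorem 1 also gives $\log D_q(x)-\log D_p(x)\le V_ph+O(h^2)$, uniformly on $J$. The same holds with $p$ and $q$ exchanged. Summing over finer and finer subdivisions yields
$$|\log D_q(x)-\log D_p(x)|\le\int_p^qV_u\,du\qquad(p<q).$$
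Each alternation changes $\log D_p(x)$ by at least $\log[1/(1-\eta)]$, which proves (ii). ∎

**Remark 1.**

1. The test of Pronzato (2013) can also be applied at $q$ with a $\phi_p$-optimal design. Its margin is of the order of the square root of the gap at $q$. When that gap is of order $|q-p|$, as in Example 1 below, the resulting window is of order $\eta^2$. Corollary 1 gives order $\eta$.

2. By (i), optimal designs at $O(1+|J|\max_JV_p/\eta)$ values of $p$ suffice to discard, for the whole of $J$, every point with $D_p(x)\le1-\eta$ throughout $J$.

3. For $p>0$ we have $\ell_p\le p^{-1}\log(1/\alpha_p)$. Jensen's inequality gives $p^2\sigma_p^2\le\sum_i\pi_i\log^2(e/\pi_i)\le\log^2(em)$. Hence $V_p=O(\alpha_p^{-1/2}\log(em))$ when $p$ is bounded away from $0$.

## 4. Examples

### Example 1: quadratic regression

Take $x(z)=(1,z,z^2)^\top$, $z\in[-1,1]$, as in Pronzato (2013). The $A$-optimal design has masses $1/4,1/2,1/4$ at $-1,0,1$. It gives
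$$D_1(x(z))=1-\tfrac52z^2(1-z^2),\qquad \alpha_1\simeq0.0955,\quad \ell_1\simeq1.925,\quad\sigma_1\simeq0.637 .$$
For $h=0.1$ the threshold in Theorem 1 is $1-\theta\simeq0.78$. A single test thus removes all $z$ with $0.32\le|z|\le0.94$, for every $q\in[0.9,1.1]$. By comparison, the same design has gap about $0.032$ at $q=1.1$, and Pronzato's threshold for $d_{1.1}(\xi,x)$ is about $0.41$.

### Example 2: the window cannot be enlarged

Both parts of Corollary 1 are attained up to factors that tend to $1$ as $\eta\to0$.

**Theorem 2.** *Let $J=[p_1,p_2]$ with $0<p_1<p_2$, and let $\eta\in(0,1)$. There are compact design spaces $\mathscr X\subset\mathbb R^3$, with $\max_J\alpha_p$ arbitrarily small and $\int_JV_p\,dp$ arbitrarily large, each containing a point $x$ with the following two properties.*

*(i) For some $p,q\in J$, we have $D_p(x)\le1-\eta$, the point $x$ is essential at $q$, and*
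$$|q-p|\le\frac{\eta}{(1-\eta)^3\,V_p}.$$

*(ii) The number of alternations satisfies*
$$N_\eta(x,J)\,\log\frac1{1-\eta}\ \ge\ (1-\eta)\int_JV_p\,dp.$$

In these examples $V_p\sim\sigma_p/(2\sqrt{\alpha_p})$. Neither the power of $\alpha_p$ in (1) nor its coefficient $1/2$ can therefore be reduced. Since $x$ is in fact essential at $q$, the obstruction applies to every test, whatever information about $\mathscr X$ it uses.

The construction prescribes the path $p\mapsto M_p$ and builds $\mathscr X$ from it. Two eigenvalues move slowly. Their motion leaves enough slack in the Equivalence Theorem for the third, which has small weight $\pi_3$, to oscillate rapidly.

### Example 3: few candidate points

The design spaces of Theorem 2 are infinite. One might hope that a small finite design space allows only a few changes of support, or at least that the points ever used can be found efficiently. The first hope is false, and so is the second unless $\mathrm P=\mathrm{NP}$.

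**Theorem 3.** *Fix $J=[p_1,p_2]$ with $-1<p_1<p_2$. Consider Boolean formulas in conjunctive normal form on $n$ variables, each variable occurring in at most four clauses. From such a formula one can construct in polynomial time a set $\mathscr X\subset\mathbb Q^m$ and a point $x\in\mathscr X$, with $m$ and $|\mathscr X|$ of order $n$, such that the following hold.*

*(i) If the formula is satisfiable, then $x$ is essential at some $p\in J$. Otherwise $D_p(x)<1$ for all $p\in J$.*

*(ii) For the formula whose only clause is the $n$-th variable, there are $2^{n-1}+1$ increasing values of $p$ in $J$ at which $x$ alternately is essential and satisfies $D_p(x)<1$.*

*In addition, the construction can be given either one of the following properties.*

*(a) All coordinates belong to a finite set that depends only on $J$, and the condition number of $M_p$ is at most $C_J$ on $J$. At the values of $p$ where (i) and (ii) make $x$ essential, it has mass at least $1/(C_Jm)$ in every optimal design.*

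*(b) Provided $0\notin J$, the inequality $D_p(x)<1$ in (i) and (ii) can be replaced by $D_p(x)\le1-\eta$, for any fixed $\eta\in(0,1)$.*

Satisfiability is NP-complete for these formulas (Tovey, 1984). This gives the following consequence.

**Corollary 2.** *For $J$ as in Theorem 3, it is NP-hard to decide whether a point of a finite rational design space supports a $\phi_p$-optimal design for some $p\in J$. Suppose moreover that $0\notin J$ and $\mathrm P\ne\mathrm{NP}$, and fix $\eta\in(0,1)$. Then no polynomial-time rule keeps all such points while discarding all those with $\max_{p\in J}D_p(x)\le1-\eta$.*

**Remark 2.** For $J\subset(0,\infty)$, the grid method of Remark 1 uses a number of designs that is polynomial in $1/\eta$ and $1/\min_J\alpha_p$. Unless $\mathrm P=\mathrm{NP}$, no algorithm with otherwise polynomial cost can make either dependence polylogarithmic.

- In version (a), $\alpha_p$ is of order $1/m$, and the margin obtained in the proof is $2^{-O(m)}$.
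- In version (b), the margin is constant, and the proof gives $\alpha_p\ge2^{-O(m)}$.

## 5. Possible extensions and conclusions

For positive $p$ and a small margin $\eta$, a delimitation of the support extends over a distance of about $\eta/V_p$ in $p$, and in general no further. Over a fixed interval, even between $D$- and $A$-optimality, the support can change exponentially often and the union of the supports is NP-hard to determine.

Theorem 1 requires $q\ge0$, because its proof uses an integral representation of $B^{-s}$ with $s\le1$. We have not treated $-1<q<0$. For fixed $\eta$, the constants in Corollary 1 and Theorem 2 differ, and the exact ones remain open.

The examples are worst cases and concern exact optimality. They do not prevent pruning that allows a small loss of efficiency. It would be useful to identify regression models in which the number of changes of support is polynomial.

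## Appendix

### Proof of Theorem 1

By (4), we may assume $\kappa>0$, and it suffices to prove $\kappa/(1+\kappa)\le\theta$. Let $a_i$ be the diagonal entries of $A$, and put
$$T=\sum_ia_i^{1-s},\qquad \pi_i'=a_i^{1-s}/T,\qquad \alpha'=\min_i\pi_i'.$$
On symmetric matrices we use the inner product associated with the norm
$$\|Z\|^2=\sum_i\pi_i'Z_{ii}^2+\alpha'\sum_{i\ne j}Z_{ij}^2 .$$
Note that $\lambda_{\max}(Z)\le\|Z\|/\sqrt{\alpha'}$.

*(i) A curvature bound.* This step follows the usual argument for self-concordant functions. For $B\succ0$, let
$$Q_B=-\frac{d}{du}\operatorname{tr}[(B+u\Delta)^{-s}\Delta]\Big|_{u=0}.$$
If $s=1$, then $Q_B=\operatorname{tr}[(B^{-1}\Delta)^2]$. If $s<1$, then $B^{-s}=c_s\int_0^\infty z^{-s}(B+zI)^{-1}dz$ with $c_s>0$, so
$$Q_B=c_s\int_0^\infty z^{-s}\operatorname{tr}\big[((B+zI)^{-1}\Delta)^2\big]\,dz .$$
The map $P\mapsto\operatorname{tr}(P\Delta P\Delta)$ is nondecreasing on nonnegative definite matrices. Hence $Q_B$ is nonincreasing in $B$. It is also homogeneous of degree $-s-1\ge-2$ in $B$. Since $A+u\Delta\preceq(1+u\kappa)A$, we obtain
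$$\operatorname{tr}[(A^{-s}-B_q^{-s})\Delta]=\int_0^1Q_{A+u\Delta}\,du\ \ge\ Q_A\int_0^1\frac{du}{(1+u\kappa)^2}=\frac{Q_A}{1+\kappa}.\tag{5}$$
The divided-difference formula for the derivative of a matrix function gives
$$Q_A=\sum_{i,j}K_{ij}^2\,\frac{a_j^{-s}-a_i^{-s}}{a_j^{-1}-a_i^{-1}},$$
where the quotient is $sa_i^{1-s}$ if $a_i=a_j$. By the mean value theorem, each quotient equals $s\tilde a^{1-s}$ for some $\tilde a$ between $a_i$ and $a_j$. Thus $Q_A\ge sT\|K\|^2$.

*(ii) A ball containing $K$.* Let $R_i=\pi_i/\pi_i'$ and $E=\operatorname{diag}(1-R_i)$. By (3), the left side of (5) is at most
$$\operatorname{tr}(A^{-s}\Delta)=T\sum_i\pi_i'K_{ii}\le T(\beta+\langle E,K\rangle).$$
With $w=(1+\kappa)/s$, this gives $\|K\|^2\le w(\beta+\langle E,K\rangle)$, that is,
$$\|K-wE/2\|^2\le w\beta+w^2\|E\|^2/4 .$$
Now $\kappa\le w\lambda_{\max}(E)/2+\lambda_{\max}(K-wE/2)$. Dividing by $1+\kappa$ yields
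$$\frac\kappa{1+\kappa}\le\frac{\lambda_{\max}(E)}{2s}+\frac1{\sqrt{\alpha'}}\sqrt{\frac\beta s+\frac{\|E\|^2}{4s^2}}\,.\tag{6}$$

*(iii) The size of $E$.* The ratio $R_i$ is proportional to $\mu_i^{s(q-p)}$, and $\sum_i\pi_i'R_i=1$. Hence $e^{-sh\ell}\le R_i\le e^{sh\ell}$. It follows that $\lambda_{\max}(E)\le sh\ell$ and $\alpha'\ge\alpha e^{-h\ell}$. Using $|\sinh y|\le|y|e^{|y|}$, we also get
$$\|E\|^2=\sum_{i<j}\pi_i'\pi_j'(R_i-R_j)^2=4\sum_{i<j}\pi_i\pi_j\sinh^2\Big(\frac{sh}2\log\frac{\mu_i}{\mu_j}\Big)\le s^2h^2\sigma^2e^{h\ell}.$$
Substituting these three bounds in (6) gives $\kappa/(1+\kappa)\le\theta$. ∎

### Proof of Theorem 2

Let $H_0=\log[1/(1-\eta)]$, so that $H_0\le\eta/(1-\eta)$. Choose $H>H_0$ close enough to $H_0$ that, with $\zeta=e^{-4H/5}$,
$$\frac{\zeta}{H}>\frac{1-\eta}{H_0},\qquad \frac{He^{H/2}}\zeta<\frac\eta{(1-\eta)^3}.\tag{7}$$
Let $L$ be a large parameter. All asymptotic statements refer to $L\to\infty$ and are uniform on $J$. Primes denote derivatives in $p$.

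*(i) The path.* Put $s=1/(p+1)$ and $r=\sqrt{p+1}$. For functions $y$ and $f$ specified below, let
$$b(p)=\big(e^{y},\,e^{y-r},\,e^{f}/L\big),\qquad \pi_j=\frac{b_j^{1-s}}{\sum_ib_i^{1-s}},\qquad \mu_j=\frac{\pi_j}{b_j}.$$
Then $b_j=\mu_j^{-(p+1)}/\sum_i\mu_i^{-p}$ and $\pi_j=\mu_j^{-p}/\sum_i\mu_i^{-p}$. The ratio
$$\omega=\frac{\pi_2}{\pi_1+\pi_2}=\frac1{1+e^{(1-s)r}}$$
depends only on $p$.

Define $y$ and $f$ by $y(p_1)=f(p_1)=0$ and
$$f'=\pm\,\zeta\,r'\sqrt{\frac{\omega(1-\omega)}{\pi_3}},\qquad y'=\omega r'-\frac{\pi_3f'}{1-\pi_3}.\tag{8}$$
The sign is initially negative and is reversed whenever $f$ reaches $-H$ or $0$.

While $|y|\le r(p_2)$, the weight $\pi_3$ is of exact order $L^{-(1-s)}$. Since $p_1>0$, it tends to zero faster than any negative power of $\log L$. Thus $y'=\omega r'+o(1)$, and $y$ stays in that range. For large $L$ the solution therefore exists on all of $J$, with finitely many reversals.

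Let $u_j=b_j'/b_j$ and $v_j=\mu_j'/\mu_j$. The second equation in (8) says that $\sum_j\pi_ju_j=0$. Differentiating $\sum_jb_j\mu_j=1$ then gives
$$\sum_jb_j\mu_j'=\sum_j\pi_jv_j=0.\tag{9}$$
From $\log(\mu_1/\mu_2)=-1/r$ and $\log(\mu_1/\mu_3)=s(f-\log L-y)$, we get $v_1-v_2=sr'$ and $v_1-v_3=sf'+O(\log L)$. Together with (8) and (9), this yields
$$u_1\sim\omega r',\qquad u_2\sim-(1-\omega)r',\qquad v_1\sim su_1,\qquad v_2\sim su_2,\qquad v_3\sim-sf'.\tag{10}$$

*(ii) The path is optimal.* We claim that
$$\sum_jb_j(p)\mu_j(q)\le1\qquad\text{for all }p,q\in J.\tag{11}$$
Equality holds at $q=p$. By (9), the derivative of the left side in $q$, away from the reversals, is $(p-q)(G_1+G_2+G_3)$, where
$$G_j=\mu_j'(q)\,\frac{b_j(p)-b_j(q)}{p-q}.$$
It is enough to show that $G_1+G_2+G_3>0$. By (10), $G_1$ and $G_2$ are bounded below by a positive constant. There are two cases.

Suppose first that $|p-q|\ge\pi_3(q)^{1/4}$. Since $b_3(p)\le e^Hb_3(q)$,
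$$|G_3|\le \frac{e^H\pi_3(q)|v_3(q)|}{|p-q|}=O\big(\pi_3(q)^{1/4}\big),$$
which tends to zero.

Suppose now that $|p-q|<\pi_3(q)^{1/4}$. Then (10) gives
$$G_1+G_2\sim s(\pi_1u_1^2+\pi_2u_2^2)\sim s\,\omega(1-\omega)\,r'^2,$$
with all functions evaluated at $q$. Since $|p-q|\log L\to0$, the weight $\pi_3$ varies between $p$ and $q$ by a factor at most $e^H(1+o(1))$. Consequently
$$|f'|\text{ varies between $p$ and $q$ by a factor at most }e^{H/2}(1+o(1)).\tag{12}$$
As $b_3'=b_3f'$, it follows that
$$|G_3|\le(1+o(1))\,e^{3H/2}s\,\pi_3f'^2=(1+o(1))\,e^{-H/10}\,s\,\omega(1-\omega)\,r'^2 .$$
This is less than $G_1+G_2$ for large $L$, and (11) follows.

Let $\mathscr X_0$ be the compact set of all points
$$\big(\pm\sqrt{\mu_1(q)},\ \pm\sqrt{\mu_2(q)},\ \pm\sqrt{\mu_3(q)}\big),\qquad q\in J.$$
By (11) and the Equivalence Theorem, the uniform design on the eight points with $q=p$ is $\phi_p$-optimal on $\mathscr X_0$. Thus $M_p=\operatorname{diag}\mu(p)$ and $B_p=\operatorname{diag}b(p)$.

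*(iii) Counting the oscillations.* On $\mathscr X_0$ we have
$$\alpha_p=\pi_3,\qquad \ell_p=O(\log L),\qquad \sigma_p^2\sim\frac{\omega(1-\omega)}{r^2}=4\omega(1-\omega)r'^2 .$$
Hence $V_p\sim\sigma_p/(2\sqrt{\alpha_p})\to\infty$ and $|f'|\sim\zeta V_p$. The number of complete passages of $f$ between $0$ and $-H$ is therefore
$$(1+o(1))\,\frac\zeta H\int_JV_p\,dp .$$
By (12), a passage with an endpoint at $p$ has length at most $(1+o(1))He^{H/2}/(\zeta V_p)$.

Fix a large $L$, and add to $\mathscr X_0$ the point $x=(0,0,\sqrt{(1+\delta)L})^\top$, where $\delta>0$ and $(1+\delta)e^{-H}\le1-\eta$.

- Where $f(p)=-H$, the optimal matrix is unchanged and $D_p(x)=(1+\delta)e^{-H}\le1-\eta$.
- Where $f(p)=0$, the former optimal matrix violates the Equivalence Theorem at $x$. No design on $\mathscr X_0$ is then optimal, so $x$ is essential.

As $\delta\to0$, the functions $V_p$ and $\alpha_p$ for $\mathscr X_0\cup\{x\}$ converge uniformly to those for $\mathscr X_0$. The inequalities (7) are strict, so both assertions hold for $L$ large and then $\delta$ small. ∎

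### Proof of Theorem 3

We use Lemma 1 and describe $\mathscr X$ by its constraints. The *value* of coordinate $j$ is $u_j=b_j-1$. Put
$$\gamma=\Big(\frac{2k}{k^2-2}\Big)^2,$$
where $k$ is a large integer depending only on $J$.

*(i) Three kinds of coordinates.*

- The *input* coordinates $1$ and $2$ share the constraint $\rho^2(b_1+4b_2)\le1$. Here $\rho$ is a fixed rational number with $1+4^{-p_2}<\rho^{-2}<1+4^{-p_1}$.
- A *fixed* coordinate $j$ has the constraint $b_j\le1$, in which case we call it a *zero*, or the constraint $4b_j\le1$.
- A *gate* $j$ has a nonempty list of pairs $(i,l)$ of distinct earlier coordinates, which it is said to *read*. Each pair gives the constraint $u_j+\gamma(u_i+u_l)\le0$. The corresponding design points have three nonzero entries, $(k^2-2,\pm2k,\pm2k)/(k^2+2)$.

Every coordinate will be read by at most six gates, and coordinate $2$ by none.

The constraints imply that the values of all these coordinates lie in $(-1,4)$, and that the values of gates are at most $2\gamma$. Scale the constraints of a fixed coordinate or gate $j$ so that $b_j$ has coefficient $1$, and let $\Lambda_j$ be the sum of their multipliers.

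If a gate has $\Lambda_j>0$, one of its constraints is tight, so $b_j\ge1-8\gamma$. Then (2) gives $\Lambda_j\le b_j^{-s}\le2$ for small $\gamma$. The gates reading a given coordinate therefore contribute at most $12\gamma$ to its equation in (2).

For a fixed coordinate or a gate, $b_j^{-s}\ge(1+2\gamma)^{-s}>12\gamma$. Hence $\Lambda_j>0$. Each fixed coordinate thus attains its bound, and each gate satisfies
$$u_j=-\gamma\max_{(i,l)}(u_i+u_l).\tag{13}$$
In parts (v) and (vi), a few coordinates enter additional constraints. The bound $\Lambda_j\le2$ still holds for all gates, so (13) remains valid for every gate that enters no additional constraint.

*(ii) The input moves with $p$.* Equation (2) for coordinate $2$ shows that the input constraint is tight. Combining it with the equation for coordinate $1$ gives
$$0\le b_1^{-s}-\frac14\Big(\frac{\rho^{-2}-b_1}4\Big)^{-s}\le12\gamma .$$
The middle expression is continuous in $(p,b_1)$ and strictly decreasing in $b_1$. It vanishes at $b_1=\rho^{-2}/(1+4^{-p})$.

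As $\gamma\to0$, $b_1$ therefore tends to this value, uniformly on $J$ and independently of the formula. For small $\gamma$, both $b_1$ and $b_2$ are bounded away from zero, and the choice of $\rho$ gives
$$u_1(p_1)<-\gamma,\qquad u_1(p_2)>\gamma.$$
By continuity, $u_1(p)$ takes every value in $[-\gamma,\gamma]$. The first $p$ at which it takes a given value is an increasing function of that value.

*(iii) Generating all truth assignments.* Start from a fixed coordinate with value $c_0=-3/4$. Using gates that each read a zero of their own, build the values
$$c_{i+1}=-\gamma c_i,\qquad 0\le i\le4n+2.$$
Put $z_1=u_1$ and $h_j=\frac34\gamma^{4j-3}$. For $j=1,\dots,n$, add two gates, the first with its own zero, having the values
$$\bar z_j=-\gamma z_j,\qquad z_{j+1}=-\gamma\max(z_j+c_{4j},\ \bar z_j+c_{4j})=h_{j+1}-\gamma\max(z_j,\bar z_j).\tag{14}$$
We call $z_j$ the value of variable $j$, and $\bar z_j$ the value of its negation.

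Given a truth assignment $\tau$, solve (14) backwards from $z_{n+1}=0$. Put $y_j=(h_{j+1}-z_{j+1})/\gamma$. Take $z_j=y_j$ if $\tau_j$ is true, and $z_j=-y_j/\gamma$ otherwise. If $|z_{j+1}|\le h_{j+1}/2$, then
$$y_j\ge\frac{h_{j+1}}{2\gamma},\qquad |z_j|\le\frac{3h_{j+1}}{2\gamma^2}=\frac32\gamma^2h_j\le\frac{h_j}2 .$$
By induction, $|z_1|\le h_1/2<\gamma$. Let $p_\tau$ be the first $p\in J$ at which $u_1$ takes this value $z_1$. At $p_\tau$, every literal that is true under $\tau$ has value at least $h_{n+1}/(2\gamma)$, and every false literal has negative value.

*(iv) The clauses.* For each clause $C$, add a gate that pairs each literal of $C$ with a zero belonging to that gate. Its constraints amount to $u_C\le U_C$, where $U_C$ is $-\gamma$ times the largest value of a literal of $C$.

Put $\delta=h_{n+1}/2$. Call $p$ *good* if $U_C\le-\delta$ for all $C$, and *bad* if $U_C\ge0$ for some $C$.

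If $\tau$ satisfies the formula, then $p_\tau$ is good. If the formula is unsatisfiable, then every $p$ is bad. Indeed, the assignment that makes variable $j$ true exactly when $z_j>0$ falsifies some clause, and all literals of that clause have value at most $0$.

For the formula in assertion (ii), $p_\tau$ is good when $\tau_n$ is true and bad otherwise. Fix strict signs for $z_1,\dots,z_{n-1}$. The values of $z_1$ that produce these signs form an interval, because (14) is affine once the signs are fixed. These $2^{n-1}$ intervals are disjoint, and each contains the values of $z_1$ for two assignments that differ only in $\tau_n$. Listed in increasing order, the numbers $p_\tau$ therefore switch between good and bad at least $2^{n-1}$ times.

It remains to add a last coordinate $m$ and a point $x$ that is essential at good $p$ and satisfies the required inequality at bad $p$. We write $e_j$ for the $j$-th unit vector.

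*(v) Version (a).* Let coordinate $m$ be a gate that pairs each clause gate with the coordinate of value $c_{4n+3}$. Note that $0<c_{4n+3}<\delta$. Add the point $x=e_m$, whose constraint is $b_m\le1$. By (13), $u_C=U_C$ for every clause.

At a bad $p$,
$$D_p(x)=b_m\le1-\gamma c_{4n+3}<1.$$
At a good $p$, all the gate constraints of coordinate $m$ are slack, because $u_m\le0$. By (2), the multiplier of $x$ equals $b_m^{-s}>0$. Thus $b_m=1$, and every optimal design gives $x$ the mass $1/T$.

For every $p\in J$, equation (2) forces some constraint of coordinate $m$ to be tight, so $b_m\ge1-8\gamma$. All the $b_j$ therefore lie in a compact subset of $(0,\infty)$ that depends only on $J$. This bounds both $T/m$ and the condition number of $M_p=B_p^{-s}/T$.

*(vi) Version (b).* Put $\delta'=\gamma^{4n+2}<\delta$. Since $0\notin J$, there is an integer $\nu$ with $|\nu|=O(n)$ such that $g=4^\nu$ satisfies
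$$g^{-p}\le(1-\eta)\delta'\qquad\text{for all }p\in J .$$
For each clause, add the points $e_C\pm\sqrt g\,e_m$, whose constraint is $b_C+gb_m\le1$. Add also $x=\sqrt{g/\delta'}\,e_m$, whose constraint is $gb_m\le\delta'$. All entries are rational and have $O(n)$ bits.

At a good $p$, we have $b_C+gb_m\le1-\delta+\delta'<1$ for every $C$. Equation (2) for coordinate $m$ then forces a positive multiplier on $x$, so $x$ is essential.

At a bad $p$, choose $C$ with $U_C\ge0$. Since $b_C<1$, the gate constraints of $C$ are all slack. By (2), the constraint $b_C+gb_m\le1$ has multiplier $b_C^{-s}>1$. The equation for coordinate $m$ then gives $b_m^{-s}\ge g$, and so
$$D_p(x)=\frac{gb_m}{\delta'}\le\frac{g^{-p}}{\delta'}\le1-\eta .$$

Finally, we check the bound on $\alpha_p$ quoted in Remark 2 for $p>0$. The uniform design on $\mathscr X$ has a diagonal information matrix with entries at least $2^{-O(n)}$. By optimality, $\operatorname{tr}M_p^{-p}\le2^{O(n)}$. Also $\lambda_{\max}(M_p)\le2^{O(n)}$, and hence $\alpha_p\ge2^{-O(n)}$. ∎
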